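# The Communication Cost of Eigenvalue-based Detection: An Exact Threshold for One-Way Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $K$ receivers, $N$ samples each and signal-to-noise ratio $\rho$, eigenvalue-based detection identifies a signal in noise of unknown power when $\rho^2KN>1$. This condition assumes that all samples are available in one place. We find its exact counterpart when each receiver sends a single fixed-length report, without feedback. The model has one white Gaussian source, white Gaussian noise of unknown power, and unknown channel phases. For reports of $B$ nats, $N$ must be replaced by $\Phi_N(B)=\max_{0<n\le N}n(1-e^{-B/n})^2$. Below the resulting threshold, no choice of encoders and fusion rule is reliable when the receivers have equal SNR. Above it, a largest-eigenvalue test on reports quantized with shared random codebooks is reliable, provided that $K\to\infty$, $K\rho$ is bounded and no receiver dominates. Hence, as $\rho\to0$, reliable one-way detection costs $(3.5424\ldots+o(1))/\rho^2$ bits in total, and no increase of $K$ or $N$ lowers this cost.

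## I. Introduction

Eigenvalue-based Detection (EBD) [2] lets a group of receivers sense the spectrum without knowing the noise power, and so avoids the SNR wall of energy detection [3]. Penna and Garello [1] turned its design into a matter of formulae. From the phase transition of spiked covariance matrices [4], they obtained the identifiability condition
$$\rho>1/\sqrt{KN}. \tag{1}$$
Later work on spiked models [5], [6] showed that this transition limits every test, not only the eigenvalue tests.

When the receivers are separate users, their samples must cross a reporting channel before a covariance matrix can be formed. Two design questions then arise:

*a)* What replaces (1) for reports of a given length?

*b)* Is EBD still optimal when the receivers may process their samples in any way before reporting?

Testing under communication constraints goes back to Ahlswede and Csiszár [7], who solved testing against independence when one terminal compresses. When all terminals compress, exact answers are rare [8]. The related single-letter problem for two terminals is studied in [9]. For two parties, Hadar, Liu, Polyanskiy and Shayevitz [10] showed that detecting a correlation $\rho$ takes order $\rho^{-2}$ bits, even with interaction. Other work treats two sensors with an unknown delay [11], covariance estimation from split coordinates [12], and distributed testing of a mean [13]. To our knowledge, no earlier result locates the phase transition when the receivers use arbitrary encoders.

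This paper answers both questions for a single source and one-way reports. The main result is a converse that holds for every encoder, every $K$ and every $N$. In the regime stated in the abstract, EBD on quantized reports meets it with the same constant.

Sec. II gives the model. Sec. III proves the converse and Sec. IV the matching achievability. Sec. V derives the minimum reporting load and shows that feedback changes its order. Sec. VI concludes.

## II. Cooperative detection with rate-limited reports

*Notational remark.* Boldface denotes signal vectors and data matrices, and $^H$ is the conjugate transpose. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Report lengths are in nats unless bits are specified.

### A. Signal model

Receiver $k\in\{1,\dots,K\}$ holds a vector $\mathbf y_k\in\mathbb C^N$, with
$$\mathcal H_0:\ \mathbf y_k=\sigma_k\mathbf v_k,\qquad \mathcal H_1:\ \mathbf y_k=\sigma_k\big(\sqrt{\rho_k}\,e^{\mathrm j\theta_k}\mathbf s+\mathbf v_k\big).$$
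The signal $\mathbf s$ and the noise vectors $\mathbf v_k$ are independent with law $\mathcal N_{\mathbb C}(0,I_N)$. The noise levels $\sigma_k$ and the phases $\theta_k$ are unknown. The average SNR is $\rho=K^{-1}\sum_k\rho_k$, and the SNR profile is called *flat* if every $\rho_k$ equals $\rho$. With equal $\sigma_k$, this is the single-source model of [1].

### B. Reporting schemes

In a *one-way scheme*, receiver $k$ applies a measurable encoder $\mathbb C^N\to\{1,\dots,M_k\}$. The length of its report is $B_k=\ln M_k$. A fusion center then decides from the $K$ reports. All parties may share randomness that is independent of the data.

For a given SNR profile, $P_{fa}$ and $P_{md}$ denote the worst-case probabilities of false alarm and missed detection over the noise levels and phases. A sequence of schemes is *reliable* if both tend to zero.

### C. Effective number of samples

Let $R_\star=1.2564\ldots$ be the positive root of $e^R=1+2R$, and let $C_\star=R_\star/(1-e^{-R_\star})^2=2.4554\ldots$. The least concave majorant of $(1-e^{-R})^2$ is
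$$\varphi(R)=\begin{cases}R/C_\star,&0\le R\le R_\star,\\ (1-e^{-R})^2,&R\ge R_\star.\end{cases}$$
Define
$$\Phi_N(B)=N\varphi(B/N)=\max_{0<n\le N}n(1-e^{-B/n})^2,$$
where $n$ ranges over the reals. By concavity,
$$0.4\min(B,N)\le\Phi_N(B)\le\min(B/C_\star,N). \tag{2}$$

## III. Non-identifiability analysis

**Theorem III.1** (*Converse for arbitrary encoders*). For all $\delta,\varepsilon\in(0,1)$ there is a finite $\Gamma=\Gamma(\delta,\varepsilon)$ with the following property. For any $K$, $N$ and SNR profile, every one-way scheme with
$$\sum_{k=1}^K\rho_k^2\,\Phi_N(B_k)\le1-\delta$$
satisfies $1-P_{md}\le\varepsilon+\Gamma P_{fa}$. In particular, $P_{fa}\to0$ forces $P_{md}\to1$.

The proof is a variant of the conditioned second-moment method [6]. It pairs two couplings of Gaussian vectors. The first joins two inputs that produce the same report. The second joins two draws of the signal from its posterior. We bound the Hermite coefficients of each with the sharp constant.

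### A. Relevant results from Gaussian analysis

Let $\gamma=\mathcal N_{\mathbb C}(0,I_N)$. Densities, integrals and $L^p$ norms refer to $\gamma$ or $\gamma\otimes\gamma$. Put
$$T_\tau f(s)=\int f(\sqrt\tau\,s+\sqrt{1-\tau}\,v)\,d\gamma(v).$$
A function is *phase-invariant* if $f(e^{\mathrm j\theta}s)=f(s)$ for all $\theta$. We use three standard facts [16].

**(G1)** The phase-invariant functions in $L^2$ form an orthogonal sum $\bigoplus_{a\ge0}\mathcal W_a$. Here $\mathcal W_a$ consists of the Hermite polynomials of degree $a$ in $s$ and degree $a$ in $\bar s$. It has real degree $2a$ and dimension $\binom{N+a-1}{a}^2$, and $T_\tau=\tau^a$ on it.

**(G2)** Nelson's inequality: $\|T_\tau f\|_q\le\|f\|_{1+\tau(q-1)}$ for $q>1$.

**(G3)** If $p\in\mathcal W_i$ and $\|p\|_2=1$, then $p^n\in\bigoplus_{a\le ni}\mathcal W_a$ and $\|p^n\|_2\le(2n-1)^{ni}$. The component of $p^n$ in $\mathcal W_{ni}$ has norm at most $(ni)!/(i!)^n$.

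For the last claim, an element of $\mathcal W_i$ with symmetrized coefficient tensor $A$ has norm $i!\|A\|_F$. The top component of $p^n$ has as its tensor the symmetrization of $A^{\otimes n}$.

### B. Couplings and their Hermite weights

For $\Lambda\ge1$, let $\mathcal D(\Lambda)$ be the class of probability densities $g(s,s')$ such that:

- $g$ is phase-invariant in each argument;
- $\|g\|_2^2\le e^\Lambda$;
- both marginal densities are at most $\Lambda^{1/4}$.

Let $G_{ab}$ be the norm of the component of $g$ in $\mathcal W_a\otimes\mathcal W_b$, and set $z_{ab}=\tau^{2a+2b}G_{ab}^2$. Define
$$Z_g(\tau)=\|(T_\tau\otimes T_\tau)g\|_2^2=\sum_{a,b\ge0}z_{ab},\qquad Z_g^\circ(\tau)=1+\sum_{a,b\ge1}z_{ab}.$$
In statements about sequences, the dimension $N$ may vary arbitrarily.

Consider a deterministic encoder of length $B$, with cells $A_m$ of measure $q_m>0$. Let $f_m$ be the average of $\mathbf 1_{A_m}/q_m$ over phase rotations. The *encoder coupling* is
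$$\nu(y,y')=\sum_mq_mf_m(y)f_m(y').$$
Both of its marginals equal $1$, so $Z_\nu=Z_\nu^\circ$.

The function $\nu$ is the kernel of an operator $\mathcal J$, namely conditional expectation given the report, compressed to the phase-invariant functions. Thus $0\preceq\mathcal J\preceq I$ and $\operatorname{rank}\mathcal J\le e^B$. It follows that $\nu\in\mathcal D(B)$ when $B\ge1$. Since $T_\tau\mathcal JT_\tau\preceq T_\tau^2$, we also have
$$Z_\nu(\tau)\le e^B,\qquad Z_\nu(\tau)\le\sum_a\tau^{4a}\binom{N+a-1}{a}^2\le(1-\tau^2)^{-2N}. \tag{3}$$

The first lemma adapts the hypercontractive argument of [17] to two variables.

**Lemma III.2** (*Rough bounds*). Let $g\in\mathcal D(\Lambda)$ and $x=\tau^2\Lambda$.

(i) $\sum_bG_{ab}^2\le e^2\Lambda^{2a+1/2}$, and likewise with $a$ and $b$ exchanged.

(ii) $Z_g(\tau)\le e^{1+5x}$ for $\tau\le1/8$.

(iii) If $x$ is fixed and $\Lambda\to\infty$, then
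$$\limsup Z_g\le e^{2x},\qquad \sum_{a,b}(a-b)^2z_{ab}\to0,\qquad \limsup\sum_{a>n}z_{aa}\le4^{-n}e^{1+10x}.$$

*Proof.* Write $\omega=\Lambda^{1/4}$. For $0<\lambda\le1$, interpolation between $L^1$ and $L^2$ gives $\|g(s,\cdot)\|_{1+\lambda}\le\omega\|g(s,\cdot)\|_2^{2\lambda/(1+\lambda)}$. By Jensen's inequality,
$$\big\|\,\|g(s,\cdot)\|_{1+\lambda}\big\|_{L^2(s)}\le\omega e^{\lambda\Lambda}. \tag{4}$$
With (G2), this yields
$$\|(I\otimes T_\lambda)g\|_2\le\omega e^{\lambda\Lambda}, \tag{5}$$
and the same bound for $T_\lambda\otimes I$. Taking $\lambda=1/\Lambda$ proves (i).

Now let $0<\kappa\le1$, $\tau\le\kappa/8$ and $F=(I\otimes T_\tau)g$. Put $\vartheta=\frac{\tau(1+\kappa)}{\kappa(1+\tau)}\le\frac14$. Apply (G2) in the first variable, interpolate between $L^1$ and $L^{1+\kappa}$, and use Hölder's inequality in the second variable $\xi$:
$$Z_g(\tau)^{1/2}\le\big\|\,\|F(\cdot,\xi)\|_{1+\tau}\big\|_{2}\le\big\|\,\|F(\cdot,\xi)\|_1\big\|_3^{1-\vartheta}\,\|F\|_{1+\kappa}^{\vartheta}.$$
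The function $\|F(\cdot,\xi)\|_1$ is $T_\tau$ applied to a marginal of $g$, so its $L^3$ norm is at most $\omega^{2\tau}$ by (G2). By (G2) and (4), $\|F\|_{1+\kappa}\le\omega e^{\tau\kappa\Lambda}$. Therefore
$$Z_g(\tau)\le\Lambda^{2\tau/\kappa}\,e^{2(1+\kappa)x}.$$
With $\kappa=1$ and $\ln\Lambda\le\sqrt\Lambda$, this proves (ii). Letting $\Lambda\to\infty$ and then $\kappa\to0$ proves the first claim of (iii).

By (i), $z_{ab}\le e^2x^{a+b}\Lambda^{1/2-|a-b|}$, which tends to zero when $a\ne b$. By (ii), $\sum2^{a+b}z_{ab}\le e^{1+10x}$ for large $\Lambda$. These two facts give the remaining claims. ∎

### C. The bound for an encoder

Applied to an encoder coupling, Lemma III.2 counts all $B$ nats as useful. The next lemma replaces $B$ by $\Phi_N(B)$. It rests on a second-order identity of the kind used in [18], with opposite signs in the two variables.

**Lemma III.3** (*Rate constraint*). Consider encoders with $B\to\infty$ and $\Phi_N(B)/B\to\beta$. For every fixed $X>0$,
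$$\limsup Z_\nu\big(\sqrt{X/B}\big)\le e^{2\beta X}.$$

*Proof.* Identify $\mathbb C^N$ with $\mathbb R^{2N}$, scaled so that $\gamma$ is standard normal. Let $\tau^2=x/B$ with $0<x\le X$, and put $\tilde\tau=\tau/(1-\tau)$.

Draw $m\sim q$, then draw $y_1,y_2$ independently with density $f_m$. Set $\xi_j=\sqrt\tau\,y_j+\sqrt{1-\tau}\,w_j$, with independent $w_j\sim\gamma$. The density of $\xi=(\xi_1,\xi_2)$ is $\chi=(T_\tau\otimes T_\tau)\nu$. It is positive and has bounded derivatives of all orders.

Write $\langle\cdot\rangle$ for the mean under the density $\chi^2/Z_\nu$. Write $\mathsf E$ for the mean over $(a,b)$ with weights $z_{ab}/Z_\nu$, so that $x\,\partial_x\ln Z_\nu=\mathsf E(a+b)$.

*Step 1: a differential inequality.* Let $\mu_j=\nabla_j\ln\chi$ and $H=\nabla^2\ln\chi$. Differentiating under the integral gives
$$H=\tilde\tau(\Sigma-I),\qquad \Sigma=\operatorname{Cov}\big((u_1,u_2)\mid\xi\big),\qquad u_j=\frac{y_j-\sqrt\tau\,\xi_j}{\sqrt{1-\tau}}.$$
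The Hermite expansion of $\chi$ gives $\langle|\mu_1|^2+|\mu_2|^2\rangle=2\mathsf E(a+b)$ and
$$\frac1{Z_\nu}\int\Big(\|\nabla_1^2\chi\|_F^2+\|\nabla_2^2\chi\|_F^2-2\|\nabla_1\nabla_2\chi\|_F^2\Big)=4\mathsf E(a-b)^2-2\mathsf E(a+b).$$
Put $\tilde\mu=(\mu_1,-\mu_2)$. Since $\nabla_j\nabla_l\chi=\chi(H_{jl}+\mu_j\mu_l^T)$, the integrand divided by $\chi^2$ equals
$$-\tilde\tau^2\mathcal E+2\tilde\mu^TH\tilde\mu+(|\mu_1|^2-|\mu_2|^2)^2,$$
where
$$\mathcal E=2\|\Sigma_{12}\|_F^2-\|\Sigma_{11}-I\|_F^2-\|\Sigma_{22}-I\|_F^2.$$
Using $H\succeq-\tilde\tau I$, we obtain
$$(2-4\tilde\tau)\,\mathsf E(a+b)\le4\mathsf E(a-b)^2+\tilde\tau^2\langle\mathcal E\rangle. \tag{6}$$

*Step 2: a pointwise bound on $\mathcal E$.* In this step everything is conditional on $\xi$. Let $J_j=\operatorname{Cov}(\mathrm E[u_j|m])$ and $S_j=\mathrm E\operatorname{Cov}(u_j|m)$, so that $\Sigma_{jj}=J_j+S_j$.

The vectors $u_1,u_2$ are independent given $m$. Hence $\Sigma_{12}$ is the cross-covariance of their conditional means, and Cauchy–Schwarz gives $\|\Sigma_{12}\|_F^2\le\|J_1\|_F\|J_2\|_F$. Thus
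$$\mathcal E\le\sum_{j=1,2}\big(\|J_j\|_F^2-\|J_j+S_j-I\|_F^2\big).$$

Fix $j$ and work in an eigenbasis of $S_j$. Call the eigenvalues $1-e_l>0$, and call the diagonal entries of $J_j$ in this basis $d_l\ge0$. The $j$-th term above equals $\sum_l(2d_le_l-e_l^2)$.

Let $D_j$ be the relative entropy of the law of $u_j$ with respect to $\gamma$, and put $\psi(v)=v-1-\ln v$. A law with mean $\bar u$ and coordinate variances $v_l$ has relative entropy at least $\frac12\big(|\bar u|^2+\sum_l\psi(v_l)\big)$. Conditioning on $m$ raises the average relative entropy by $I(u_j;m)\le B$. With $R_l=d_l+\psi(1-e_l)$, convexity of $\psi$ therefore gives
$$\sum_lR_l\le2(B+D_j),\qquad\sum_l\psi(1+d_l-e_l)\le2D_j. \tag{7}$$

We claim that, for $0<\eta\le1$,
$$2d_le_l-e_l^2\le(1+\eta)\varphi(R_l)+\tfrac8\eta\,\psi(1+d_l-e_l). \tag{8}$$
There are three cases.

- If $e_l\le0$, the left side is nonpositive.
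- If $d_l\le e_l$, the left side is at most $d_l^2$. Also $R_l\ge-\ln(1-d_l)$, so $d_l^2\le\varphi(R_l)$.
- If $e_l>0$ and $\Delta=d_l-e_l>0$, the left side is $e_l^2+2e_l\Delta\le(1+\eta)e_l^2+\min(\Delta^2/\eta,2\Delta)$. Now use $R_l\ge-\ln(1-e_l)$ and $\psi(1+\Delta)\ge\frac14\min(\Delta^2,\Delta)$.

Sum (8) over the $2N$ coordinates. The function $\varphi$ is increasing and concave with slope at most $1$, so (7) gives
$$\mathcal E\le4(1+\eta)\Phi_N(B)+\tfrac{20}\eta(D_1+D_2). \tag{9}$$

*Step 3: the error terms.* Let $F=(I\otimes T_\tau)\nu$. Given $\xi$, the density of $u_1$ is $F(y_1,\xi_2)/\chi(\xi)$. Hence $D_1\le\ln\big((T_\tau\otimes I)(F^2)/\chi^2\big)$. By Jensen's inequality, $Z_\nu\ge1$ and (5),
$$\langle D_1\rangle\le\ln\|F\|_2^2\le2\tau B+\tfrac12\ln B=o(B).$$
The same holds for $D_2$.

The sum $\sum(a-b)^2z_{ab}$ is a power series in $x$ with nonnegative coefficients and no constant term. Lemma III.2(iii), applied at $X$, therefore shows that $\mathsf E(a-b)^2=o(1)\,x$ uniformly on $(0,X]$.

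Substituting into (6) and (9) gives $\partial_x\ln Z_\nu\le2(1+\eta)\beta+o(1)$, uniformly on $(0,X]$. Integrate and let $\eta\to0$. ∎

### D. The effect of the unknown phases

Phase invariance turns an exponent that is linear in $x$ into a quadratic one, with no loss in the constant.

**Lemma III.4** (*Sharp quadratic bound*). Consider $g\in\mathcal D(\Lambda)$ with $\Lambda\to\infty$. Suppose that, for some $\beta>0$ and every fixed $x>0$, $\limsup Z_g(\sqrt{x/\Lambda})\le e^{2\beta x}$. Then for each $\eta>0$, eventually
$$Z_g^\circ(\tau)\le\exp\big((1+\eta)\beta^2\Lambda^2\tau^4\big)\quad\text{for all }\tau\le1/8.$$

*Proof.* Put $c_a=G_{aa}/\Lambda^a$, so that $z_{aa}=x^{2a}c_a^2$. The hypothesis at $x=a/\beta$ gives
$$\limsup a!\,c_a\le a!\,(e\beta/a)^a\le e\sqrt a\,\beta^a\qquad(a\ge1). \tag{10}$$
We first remove the factor $e\sqrt a$.

Let $F=(I\otimes T_{\Lambda^{-1/2}})g$, and let $U_a(\xi)$ be the norm of the component of $F(\cdot,\xi)$ in $\mathcal W_a$. Lemma III.2(i) bounds the terms $b<a$ and $b>a$ in the following sum, so
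$$\|U_a\|_2^2=\sum_b\Lambda^{-b}G_{ab}^2=\Lambda^a\big(c_a^2+O_a(\Lambda^{-1/2})\big). \tag{11}$$

Fix $i\ge1$, an even $n$, and $\xi$ with $U_i(\xi)>0$. Let $p$ be the normalized component of $F(\cdot,\xi)$ in $\mathcal W_i$, which is real. The positive measure $F(\cdot,\xi)\,d\gamma$ has mass $U_0$. By Jensen's inequality and (G3),
$$U_i^n\le U_0^{n-1}\int p^nF(\cdot,\xi)\le U_0^{n-1}\Big(\frac{(ni)!}{(i!)^n}U_{ni}+(2n-1)^{ni}\sum_{a<ni}U_a\Big).$$
By Hölder's inequality in $\xi$, the same bound holds with every $U_a$ replaced by $\|U_a\|_2$. Divide by $\Lambda^{ni/2}$ and use (10) and (11):
$$\limsup(i!\,c_i)^n\le e\sqrt{ni}\,\beta^{ni}.$$
Letting $n\to\infty$ gives $\limsup c_i\le\beta^i/i!$. By Lemma III.2(iii), for each fixed $x$,
$$\limsup Z_g\big(\sqrt{x/\Lambda}\big)\le\sum_a\frac{(\beta x)^{2a}}{(a!)^2}\le e^{\beta^2x^2}. \tag{12}$$

It remains to make this uniform in $x=\tau^2\Lambda$. Lemma III.2(ii) covers all $x$ above a constant $X$. Choose $x_0>0$ with $e^{\beta^2x_0^2}-1<(1+\eta)\beta^2x_0^2$. Since $(Z_g^\circ-1)/x^2$ is nondecreasing, (12) at $x_0$ covers $(0,x_0]$. On $[x_0,X]$, use (12) on a fine finite grid together with the monotonicity of $Z_g$. ∎

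**Proposition III.5** (*Pairing inequality*). For each $\eta\in(0,1)$ there is a finite $A$ with the following property. Let $g\in\mathcal D(\Lambda)$, and let $\nu$ be an encoder coupling with $\Phi=\Phi_N(B)$. If $\Lambda\ge A$, $\Phi\ge A$ and $0\le r\le\Phi^{-1/2}$, then
$$\ln\int g\,(T_r\otimes T_r)\nu\le(1+\eta)\,r^2\Phi\Lambda.$$

*Proof.* We first show that, for $A$ large and all $\tau\le1/8$,
$$\ln Z_g^\circ(\tau)\le(1+\eta)\Lambda^2\tau^4,\qquad\ln Z_\nu(\tau)\le(1+\eta)\Phi^2\tau^4. \tag{13}$$
The first bound follows from Lemmas III.2(iii) and III.4 with $\beta=1$.

If the second failed, there would be a sequence of counterexamples with $\Phi\to\infty$, and hence $B,N\to\infty$. After passing to a subsequence, one of two cases holds.

- $B/N$ is bounded and $\Phi/B\to\beta>0$. This contradicts Lemmas III.3 and III.4.
- $B/N\to\infty$, so $\Phi/N\to1$. For $N\ge3$, the coefficient $\binom{N+a-1}{a}^2$ is at most $N^{2a}/a!$ when $a\le N$, and at most $16^a$ when $a>N$. Then (3) gives $\ln Z_\nu(\tau)\le(N^2+32)\tau^4$, again a contradiction.

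Since $\nu$ has constant marginals, Cauchy–Schwarz on the Hermite expansions gives
$$\int g\,(T_r\otimes T_r)\nu\le\sqrt{Z_g^\circ(\tau_1)\,Z_\nu(\tau_2)}\qquad\text{whenever }\tau_1\tau_2=r.$$
Take $\tau_1^4=r^2\Phi/\Lambda$ and $\tau_2^4=r^2\Lambda/\Phi$. Then $\tau_1\le A^{-1/4}\le1/8$. If also $\tau_2\le1/8$, (13) proves the claim.

Otherwise $\Phi<8^4r^2\Lambda$, and we take $\tau_2=1/8$ and $\tau_1=8r\le1/8$ instead. By Lemma III.2(ii), (3) and (2), the logarithm is at most
$$\tfrac12\big(1+320r^2\Lambda+\min(B,N)\big)\le Cr^2\Lambda$$
for an absolute constant $C$. It suffices to take $A\ge C$. ∎

### E. Derivation of Theorem III.1

By conditioning on the shared randomness, we may assume that the encoders are deterministic. Discard the receivers with $M_k=1$, and write $\Phi_k=\Phi_N(B_k)$. By (2), $\Phi_k>1/4$, so $\sum_k\rho_k^2\le4$.

*The least favorable pair.* Under $\mathcal H_0$ take $\sigma_k=1$. Under $\mathcal H_1$ take $\sigma_k^2=1/(1+\rho_k)$ and independent uniform phases. With $r_k=\rho_k/(1+\rho_k)\le2/3$,
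$$\mathbf y_k=\sqrt{r_k}\,e^{\mathrm j\theta_k}\mathbf s+\sqrt{1-r_k}\,\mathbf v_k.$$
Let $Q$ and $P$ be the laws of the report vector $m$ under the two hypotheses. Given $\mathbf s=s$, the likelihood ratio is $L(m|s)=\prod_kT_{r_k}f_{k,m_k}(s)$. Thus $L(m)=P(m)/Q(m)=\int L(m|s)\,d\gamma(s)$. With $\chi_k=(T_{r_k}\otimes T_{r_k})\nu_k$,
$$\sum_mQ(m)L(m|s)L(m|s')=e^{V(s,s')},\qquad V=\sum_k\ln\chi_k.$$
Every test has $1-P_{md}\le P(L>\Gamma)+\Gamma P_{fa}$. It is therefore enough to prove $P(L>\Gamma)<\varepsilon$.

Fix $\eta$ with $(1+\eta)^3(1-\delta)<1$, and take $A$ from Proposition III.5.

*Receivers with $\Phi_k<A$.* The kernel $\chi_k-1$ is positive semidefinite, so its value at $(s,s')$ is at most the mean of its values at $(s,s)$ and $(s',s')$. For a density $g$ with marginals at most $\omega$, this gives
$$\int g\chi_k-1\le\omega\sum_{a\ge1}r_k^{2a}\min\big(e^{B_k},\dim\mathcal W_a\big)\le C_A\,\omega\,r_k^2. \tag{14}$$
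The last step uses $\min(B_k,N)\le2.5A$ and $r_k\le2/3$.

*The posterior coupling.* Let $\Lambda_j=(1+\eta)^j\Lambda_0$. Choose $\Lambda_0\ge A$ large, depending only on $\delta$ and $\varepsilon$, and in particular so that $\sum_j\Lambda_j^{-1/4}<\varepsilon/2$. Set $\Gamma=2e^{\Lambda_0}/\varepsilon$.

Suppose that $P(L>\Gamma)\ge\varepsilon$, and define
$$\pi(s,s')=\sum_{m:\,L(m)>\Gamma}Q(m)\,\frac{L(m|s)L(m|s')}{L(m)}.$$
This function is phase-invariant in each argument, has mass at least $\varepsilon$, and has marginals at most $1$. Moreover $\pi\le e^V/\Gamma$, so its mass on $\{V\le\Lambda_0\}$ is at most $\varepsilon/2$.

Consequently, some set $\{\Lambda_j<V\le\Lambda_{j+1}\}$ carries mass at least $\Lambda_j^{-1/4}$. Let $g$ be the normalized restriction of $\pi$ to that set. Its marginals are at most $\Lambda_j^{1/4}$, and $g\le\Lambda_j^{1/4}e^{\Lambda_{j+1}}\le e^{\Lambda_{j+2}}$. Hence $g\in\mathcal D(\Lambda_{j+2})$.

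Jensen's inequality, Proposition III.5 and (14) now give
$$\Lambda_j\le\int gV\le\sum_k\ln\int g\chi_k\le(1+\eta)^3(1-\delta)\Lambda_j+4C_A\Lambda_j^{1/4}.$$
This is impossible for large $\Lambda_0$. ∎

*Remark.* For a flat profile, the proof uses only two noise powers, each common to all receivers, whose ratio is $1+\rho$. The converse thus persists under very mild noise uncertainty.

## IV. Analysis of EBD on quantized reports

### A. The detector

Let all reports have length $B$. Set
$$n=\min(N,\lfloor B/R_\star\rfloor),\qquad \alpha^2=1-e^{-B/n},\qquad c=K/n.$$
Each receiver keeps only its first $n$ samples, and from here on all signal vectors have length $n$.

Receiver $k$ shares with the fusion center its own codebook of $e^B$ independent uniform unit vectors in $\mathbb C^n$. It reports the codeword $\mathbf u_k$ that maximizes $|\mathbf u^H\mathbf y_k|$. The fusion center forms the matrix $\mathbf U$ with rows $\mathbf u_k^T$, and decides $\mathcal H_1$ if
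$$\lambda_{\max}(\mathbf U\mathbf U^H)\ge(1+\sqrt c)^2+\zeta\sqrt c. \tag{15}$$
The reports do not depend on the noise levels.

**Theorem IV.1** (*Achievability*). Fix $\delta>0$ and let $K\to\infty$. Assume that:

- $K\rho$ is bounded;
- $\max_k\rho_k=o(K\rho)$;
- $\rho^2K\Phi_N(B)$ is bounded and at least $1+\delta$.

Then the test (15) is reliable for every fixed $\zeta$ with $0<\zeta<\sqrt{1+\delta}+1/\sqrt{1+\delta}-2$. This remains true for any signal, independent of the noise and the codebooks, with $\|\mathbf s\|^2/n\to1$ in probability.

The proof combines two known tools: the Gaussian approximation of random spherical codes [14] and the bidiagonal form of spiked matrices [15]. The assumptions imply $K=O(n)$, $n\alpha^2\sim\Phi_N(B)$ and $\rho^2Kn\asymp1$. We may take $\sigma_k=1$.

### B. Reduction to the spiked population model

Let $\alpha_k=|\mathbf u_k^H\mathbf y_k|/\|\mathbf y_k\|$. A single codeword has squared correlation above $1-D$ with probability $D^{n-1}$. Hence, for fixed $\epsilon>0$,
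$$e^{-B/(n-1)-\epsilon}\le1-\alpha_k^2\le e^{-B/n+\epsilon}$$
except with probability exponentially small in $n$. It follows that $\max_k|\alpha_k-\alpha|\to0$ in probability.

Multiplying $\mathbf u_k$ by a phase does not change the eigenvalues. By rotation invariance we may therefore write
$$\mathbf u_k=\alpha_k\frac{\mathbf y_k}{\|\mathbf y_k\|}+\sqrt{1-\alpha_k^2}\,\frac{\mathbf w_k^\perp}{\|\mathbf w_k^\perp\|}. \tag{16}$$
Here the $\mathbf w_k$ are standard Gaussian, independent of each other and of the data, and $\mathbf w_k^\perp$ is the part orthogonal to $\mathbf y_k$.

Stacking rows gives $\sqrt n\,\mathbf U=\mathbf D_1\mathbf Y+\mathbf D_2\mathbf W$ with $\mathbf D_1,\mathbf D_2$ diagonal. Since $\max_k\rho_k\to0$, Gaussian tail bounds give
$$\|\mathbf D_1-\alpha I\|+\|\mathbf D_2-\sqrt{1-\alpha^2}\,I\|=o_P(1).$$

Write $\mathbf Y=\mathbf h\mathbf s^T+\mathbf V$, where $\|\mathbf h\|^2=K\rho$ under $\mathcal H_1$ and $\mathbf h=0$ under $\mathcal H_0$. The matrices $\mathbf Y\mathbf Y^H-nI$, $\mathbf W\mathbf W^H-nI$ and $\mathbf Y\mathbf W^H$ have norm $O_P(\sqrt{nK})$. For the noise terms this is the usual Wishart bound. For the signal terms it follows from $\|\mathbf h\|=O(1)$ and $n\|\mathbf h\|^2=O(\sqrt{nK})$. The off-diagonal parts of the three matrices obey the same bound.

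Put $\tilde{\mathbf Y}=\alpha\mathbf Y+\sqrt{1-\alpha^2}\,\mathbf W$. The off-diagonal parts of $n\mathbf U\mathbf U^H$ and $\tilde{\mathbf Y}\tilde{\mathbf Y}^H$ then differ by $o_P(\sqrt{nK})$. Their diagonals differ by $O_P(n\max_k\rho_k+\sqrt{n\ln K})$, which is also $o_P(\sqrt{nK})$. Hence
$$n\lambda_{\max}(\mathbf U\mathbf U^H)=\lambda_{\max}(\tilde{\mathbf Y}\tilde{\mathbf Y}^H)+o_P(\sqrt{nK}). \tag{17}$$
The matrix $\tilde{\mathbf Y}$ equals $\alpha\mathbf h\mathbf s^T$ plus standard Gaussian noise. It is a spiked model with $t_1=1+\alpha^2\|\mathbf h\|^2$.

### C. Derivation of $P_{fa}$ and $P_{md}$

Rotate $\mathbf h$ onto the first coordinate. Householder reflections then reduce $\tilde{\mathbf Y}$, without changing its singular values, to a lower bidiagonal matrix $\mathbf A$ [15]. The entry $A_{11}$ is the norm of the first row. The other nonzero entries satisfy $A_{jj}^2\sim\mathrm{Gamma}(n-j+1)$ and $A_{j+1,j}^2\sim\mathrm{Gamma}(K-j)$.

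Under $\mathcal H_0$,
$$\|\mathbf A\|\le\max_jA_{jj}+\max_jA_{j+1,j}\le\sqrt n+\sqrt K+O_P(\sqrt{\ln K}).$$
Together with (17), this gives $P_{fa}\to0$.

Under $\mathcal H_1$, $A_{11}^2=nt_1+o_P(\sqrt{nK})$. Pass to a subsequence along which $c$, $t_1$ and $\vartheta=(t_1-1)/\sqrt c$ converge, and use the same letters for the limits. Then $\vartheta^2=\lim\rho^2Kn\alpha^4$. Since $\alpha^2=1-e^{-B/n}$, we have $n\alpha^4=n(1-e^{-B/n})^2\sim\Phi_N(B)$, and so $\vartheta^2\ge1+\delta$. (This is the precise form of the relation noted after Theorem IV.1, where $n\alpha^2$ should read $n\alpha^4$. Only the order of magnitude was used in Sec. IV-B.)

The matrix $(\mathbf A\mathbf A^T-(n+K)I)/\sqrt{nK}$ converges entrywise, in probability, to the tridiagonal matrix with diagonal $(\vartheta-\sqrt c,0,0,\dots)$ and off-diagonal $(\sqrt{t_1},1,1,\dots)$. This limit has the square-summable eigenvector $(t_1^{-1/2},\vartheta^{-1},\vartheta^{-2},\dots)$, with eigenvalue $\vartheta+1/\vartheta>2+\zeta$.

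A sufficiently long truncation of this vector serves as a test vector. With (17), it shows that (15) holds with probability tending to one. Hence $P_{md}\to0$. ∎

## V. Setting the reporting rate

### A. Identifiability condition

For a flat profile and equal report lengths, Theorems III.1 and IV.1 meet. When $K\to\infty$ with $K\rho$ bounded, condition (1) becomes
$$\rho>\frac1{\sqrt{K\,\Phi_N(B)}}. \tag{18}$$
The table evaluates the SNR penalty of (18) relative to (1), which is $-5\log_{10}\varphi(B/N)$.

| Bits per complex sample | 0.5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Penalty (dB) | 4.25 | 2.75 | 1.25 | 0.58 | 0.28 |

When the budget is below $R_\star/\ln2\approx1.81$ bits per sample, the optimal scheme discards samples and quantizes the rest at that rate.

### B. Minimum total load

**Corollary V.1** (*Cost of one-way detection*). Consider a Gaussian signal and a flat profile. Let $b_\star=C_\star/\ln2=3.5424\ldots$ and $0<\delta<1$.

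(i) If the reports total at most $(b_\star-\delta)/\rho^2$ bits, then $P_{fa}+P_{md}$ is at least a positive constant depending only on $\delta$. This holds for every $K$, every $N$ and every division of the bits.

(ii) If $K\to\infty$, $K\rho$ is bounded and $N\ge2/(K\rho^2)$, then $(b_\star+\delta)/\rho^2$ bits in total suffice for reliable detection.

*Proof.* Claim (i) follows from Theorem III.1 and $\Phi_N(B)\le B/C_\star$.

For (ii), divide the bits equally. Then $\rho^2K\Phi_N(B)$ is bounded. It is at least the smaller of $\rho^2KB/C_\star$, which tends to $1+\delta/b_\star$, and $2\varphi(R_\star)>1.02$. Theorem IV.1 applies. ∎

As an illustration, take the parameters $K=50$, $N=1000$ and $\rho=-20$ dB used in [1]. Equality in (18) corresponds to about 708 bits per receiver, spent on about 391 samples. This locates the asymptotic transition and is not a finite-size error guarantee.

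### C. Role of feedback

The one-way assumption cannot be dropped. In contrast with the two-party case [10], a single broadcast changes the order of the cost.

**Proposition V.2** (*Detection with one broadcast*). Consider a Gaussian signal and a flat profile with $\rho\to0$. Let $n^3\rho^4\to\infty$, $n\rho^2\to0$, $N\ge n$ and $K\ge n+1$. If all receivers can hear the first report, then $2n$ bits suffice for reliable detection.

The load can thus be arbitrarily close to order $\rho^{-4/3}$. The proof is in the Appendix. We do not claim that this exponent is optimal.

## VI. Conclusion

For one Gaussian source, unknown noise power and one-way reports, the identifiability condition of [1] keeps its form, with $\Phi_N(B)$ in place of $N$. The converse holds for all encoders and all system sizes. EBD attains it for large $K$, bounded $K\rho$, and equal rates and SNRs.

Three questions remain open: the exact cost with feedback, the threshold for several sources, and whether codes with polynomial-time encoding reach (18).

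## Appendix: Proof of Proposition V.2

Receiver 1 encodes its first $n$ samples as in Sec. IV-A, with $2^n$ codewords, and broadcasts the chosen codeword $\mathbf u$. Then $\alpha_1^2\to1/2$. Since $\rho n\to\infty$, (16) gives $|\mathbf u^H\mathbf s|^2=(\frac12+o_P(1))\rho n$ under $\mathcal H_1$.

Each of $n$ other receivers computes $X=|\mathbf u^H\mathbf y_k|^2$ and $D=\|\mathbf y_k\|^2-X$. It sends the bit $\mathbf 1\{X>\kappa D\}$, where $(1+\kappa)^{n-1}=2$. The bits do not depend on the noise levels, so take $\sigma_k=1$. Under $\mathcal H_0$ they are independent and fair.

Under $\mathcal H_1$, condition on $(\mathbf s,\mathbf u)$. The bits are again independent. The variables $X$ and $D$ are independent noncentral gamma variables of shapes $1$ and $n-1$. Their noncentralities are $\lambda_1=(\frac12+o_P(1))n\rho^2$ and $\lambda_2=O_P(n\rho)$.

The Poisson mixture representation gives $\Pr(X>y)\ge e^{-y}\big(1+(1-e^{-\lambda_1})y\big)$. Moreover,
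$$\mathrm E\,e^{-\kappa D}=\tfrac12e^{-\lambda_2\kappa/(1+\kappa)}=\tfrac12-O_P(\rho),\qquad \mathrm E\,\kappa De^{-\kappa D}\to\tfrac12\ln2.$$
So, with probability tending to one, each bit has conditional mean at least $\frac12+n\rho^2/8$.

The fusion center compares the sum of the bits with $n/2+n^2\rho^2/16$. By Chebyshev's inequality, both error probabilities are $O(1/(n^3\rho^4))+o(1)$. ∎
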